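# The Sampling Rate of Mixed-Norm Recovery Over a Structured Union of Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal lying in a sum of $k$ out of $m$ subspaces of dimension $d$ is determined by $2kd$ linear samples. The standard efficient way to reconstruct it is mixed $\ell_2/\ell_1$ minimization. Sharp sample counts for this program are known for Gaussian sampling, which leaves open how much a well-designed sampling operator could save. We show that for long blocks it saves nothing. Our main result is that, when $k$ and $m/k$ are large, every matrix for which the program recovers all block $k$-sparse vectors has at least $(4-o(1))kd$ rows. Gaussian matrices attain this bound when $d\gg\log(m/k)$. The price of the relaxation is therefore exactly a factor of two. For a typical signal we show that the optimal count over all matrices is $(2-k/m)kd$. Finally, we determine the smallest possible block restricted isometry constant. The lower bounds hold for every block length and make no assumption on the matrix.

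## I. Introduction

A sampling theorem is complete when a reconstruction method comes with a converse showing that no other choice of samples would allow a lower rate. For unions of subspaces, Lu and Do [1] gave such a theorem for invertibility. Eldar and Mishali [2] then treated efficient recovery for signals in a sum of $k$ subspaces chosen from $m$. They reduced the problem to block sparsity and analyzed a mixed $\ell_2/\ell_1$ program, which succeeds under a block restricted isometry property (RIP).

The behavior of this program under Gaussian sampling is well understood [3]–[6]. When the blocks are long and $k\ll m$, about $2kd$ samples recover a typical signal, and about $4kd$ recover every signal. Much less is known when the matrix may be designed. Dirksen and Ullrich [7] proved that stable recovery requires order $kd+k\log(m/k)$ samples, without a sharp constant. To our knowledge, the best leading constant known for long blocks comes from the invertibility bound $2kd$.

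There are reasons to expect that design could help. For nonnegative sparse vectors, Vandermonde-type matrices allow linear programming to succeed from $2k+1$ samples, far fewer than Gaussian matrices need [8]. For block sparsity with $k=1$, the mixed-norm program succeeds from $2d$ samples for every $m$. It suffices to use blocks with orthonormal columns whose ranges in $\mathbb R^{2d}$ intersect pairwise trivially.

Our first and main contribution is to show that this advantage disappears as $k$ grows: **no matrix improves on $4kd$**. The statement is in the spirit of the Alon–Boppana theorem [9], in which a value attained by random objects is a barrier for all objects. The difficulty is that the mixed norm is not quadratic. A spectral argument produces a vector that the matrix attenuates, but this vector defeats the program only if its energy is spread evenly over its blocks. We show that every matrix contains a large family of blocks on which such spreading can be enforced.

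Next, we prove the corresponding converse for typical signals, at every ratio $k/m$.

Finally, we find the optimal block RIP constant. For $d=1$, Sarvotham and Baraniuk [10] obtained a converse by averaging characteristic polynomials over all sets of columns. That identity is not available when only unions of blocks are allowed. Related work includes bounds on low-order moments of random subframes [11], bounds on block coherence [12], and exact block RIP constants for particular constructions [13].

The paper is organized as follows. Section II states the results. Sections III, IV and V prove the converses for uniform recovery, typical recovery and block RIP. Section VI shows, by standard methods, that random matrices attain all three.

Throughout, matrices are real unless stated otherwise. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. The positive part of a number or symmetric matrix $M$ is $M_+$. Blocks of vectors and matrices are denoted $c[i]$ and $M[i,j]$.

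## II. Union of Subspaces and Block Sparsity

### A. The Model

Once a basis is chosen for each subspace, the samples take the form $y=Dc$ [2]. Here $D=[D_1,\dots,D_m]$ is $n\times N$ with $N=md$, each $D_i$ has $d$ columns, and at most $k$ blocks $c[i]$ are nonzero. We write $D_S$ for the submatrix formed by the blocks in $S$. The recovery program is
$$
\min_{c'}\ \|c'\|_{2,1}=\sum_{i=1}^m\|c'[i]\|\qquad\text{s.t.}\quad Dc'=Dc. \tag{1}
$$
We say that (1) *recovers* $c$ if $c$ is a minimizer. In our positive results it is also the only minimizer. By convex duality, if $c$ is recovered then there is $v\in\mathbb R^n$ with
$$
\|D_j^Tv\|\le1\ \text{ for all }j,\qquad D_i^Tv=\frac{c[i]}{\|c[i]\|}\ \text{ whenever }c[i]\neq0. \tag{2}
$$
The block RIP constant $\delta_k$ is the largest value of $\|D_S^TD_S-I\|$ over $|S|\le k$.

### B. Problem Formulation and Main Results

With complete freedom in choosing $D$, we ask three questions.

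1. How many samples does (1) need to recover every signal?
2. How many does it need to recover a typical signal?
3. How small can $\delta_k$ be?

**Theorem 1.** *For every $\epsilon>0$ there is $L$ such that the following hold whenever $k\ge L$ and $m\ge Lk$.*

1. *For every $d\ge1$ and every $D$, if (1) recovers all block $k$-sparse vectors, then $n\ge(4-\epsilon)kd$.*
2. *If $d\ge L\log(m/k)$, $n\ge(4+\epsilon)kd$ and $D$ is Gaussian, then with probability at least $1-\epsilon$ the program recovers all block $k$-sparse vectors.*

Since $D$ is arbitrary, the first part also covers all positive block weights and all choices of bases in the subspaces. It likewise covers every way of jointly measuring $d$ vectors with a common support, including the dense strategy proposed in [2].

For the second question, let each block be active independently with probability $p\in(0,1)$. Give the active blocks independent uniformly distributed directions and arbitrary nonzero lengths.

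**Theorem 2.** *Let $k=pm$ and $0<\epsilon<1$.*

1. *For every $d\ge1$ and every $D$ with $n\le(1-\epsilon)(2-p)kd$, the probability of recovery is at most $C/(\epsilon^4k)$, where $C$ is an absolute constant.*
2. *If $k\to\infty$, $d/\log(e/p)\to\infty$, $n\ge(1+\epsilon)(2-p)kd$ and $D$ is Gaussian, then the probability of recovery tends to one.*

**Theorem 3.** *Let $k\to\infty$, $kd/n\to\rho\in(0,1)$ and $n/N\to\gamma\in[0,1)$. For arbitrary block lengths $d$, every sequence of matrices satisfies*
$$
\liminf\delta_k\ \ge\ \frac{2\sigma}{1+\sigma^2},\qquad \sigma=\sqrt{\frac{\rho(1-\gamma)}{1-\rho\gamma}}. \tag{3}
$$
*The bound is attained if $(1+\rho)\gamma\le1$ and $d/\log(em/k)\to\infty$.*

Table I summarizes the consequences. Its last two rows follow from Theorem 3 at order $2k$. They give the least cost of guaranteeing recovery through the respective RIP conditions.

**Table I.** Least $n/(kd)$ over all matrices, as $k$, $m/k$ and $d/\log(m/k)$ tend to infinity.

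| Requirement | Rate |
|---|---|
| Invertibility [1] | $2$ |
| (1) recovers a typical signal | $2$ |
| (1) recovers every signal | $4$ |
| $\delta_{2k}<1/\sqrt2$, the condition of [14] | $\approx 11.7$ |
| $\delta_{2k}<\sqrt2-1$, the condition of [2] | $\approx 42.5$ |

## III. Recovery of All Signals

### A. A Dimension Inequality

The constant $4$ comes from the following lemma. It rests on the leave-one-out identities of random matrix theory [15]. For $0<\tau\le1$, define
$$
\chi(x)=\begin{cases}1-x/\tau,&0\le x\le1+\tau,\\ 1/(1-x),&x\ge1+\tau.\end{cases}
$$
This function is continuous and has total variation at most $3/\tau$. It satisfies $-1/\tau\le\chi\le1$ and $-\chi(x)\le x/\tau$.

**Lemma 1.** *Let $C=[C_1,\dots,C_J]$ be $n\times t$, and put $X_g=C_gC_g^T$ and $X=CC^T$. Let $\Delta=\|(\sqrt{1+\tau}\,I-(C^TC)^{1/2})_+\|_F$. Then*
$$
n\ \ge\ 4t+\operatorname{Tr}\chi(X)-\sum_{g=1}^J\operatorname{Tr}\big(\chi(X-X_g)X_g\big)-O_{\tau,J}\big(\Delta(\sqrt{n+t}+\|X\|_F)\big). \tag{4}
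$$

*Proof.* Suppose first that $\Delta=0$, so that $K=C^TC-I\succeq\tau I$. Then $\chi(X)=(I-X)^{-1}$, and likewise for $X-X_g$. Comparing eigenvalues gives
$$
n=\operatorname{Tr}\chi(X)+t+\operatorname{Tr}K^{-1}.
$$
By the Schur complement formula, the $g$th diagonal block of $K^{-1}$ is the inverse of
$$
Q_g=C_g^T\chi(X-X_g)C_g-I\succ0 .
$$
Since $Q_g^{-1}\succeq2I-Q_g$, we have $\operatorname{Tr}K^{-1}\ge3t-\sum_g\operatorname{Tr}(\chi(X-X_g)X_g)$. This proves (4) with no error term.

For general $C$, a zero row adds one to both $n$ and $\operatorname{Tr}\chi(X)$, so we may pad $C$ to $\max(n,t)$ rows. Raise the singular values below $\sqrt{1+\tau}$ to that value. The resulting matrix $\tilde C$ is covered by the first case, and $\|\tilde C-C\|_F=\Delta$.

Lipschitz functions of symmetric matrices are Lipschitz in Frobenius norm. Applying this to $x\mapsto\chi(x^2)$ and to symmetric dilations shows that $\chi(X)$ and $\chi(X-X_g)$ change by $O_\tau(\Delta)$ in Frobenius norm when $C$ is replaced by $\tilde C$. Also, $X_g$ changes by at most $\Delta(2\|C\|_F+\Delta)$ in nuclear norm. The error term now follows from $\|X_g\|_F\le\|X\|_F$, $\|C\|_F\le\sqrt n+\|X\|_F$ and $\Delta\le\sqrt{2t}$. ∎

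If the $X_g$ are independent, and their means are multiples of $I$ that sum to $I$, then the two trace terms in (4) nearly cancel for large $J$. Our task is to extract such a configuration, with small $\Delta$, from an arbitrary matrix for which (1) succeeds.

### B. Proof of the Lower Bound in Theorem 1

Suppose the claim fails. Then there is a sequence of matrices with $k\to\infty$, $m/k\to\infty$ and $n\le(4-\epsilon)kd$ for which (1) recovers all block $k$-sparse vectors. We may assume that the rows of each matrix are independent. Any $k$ blocks have independent columns, so $n\ge kd$.

Keeping one column of each block gives an $n\times m$ matrix for which every $k$-sparse vector is an $\ell_1$ minimizer. Such a matrix has $n\ge c_1k\log(m/(c_2k))$ for absolute constants $c_1,c_2>0$ [16, Theorem 10.11]. Hence $d\to\infty$.

Fix $0<\eta<1/10$ and put $s=(1-\eta)k$. Below, $O(\cdot)$ and $o(\cdot)$ refer to the sequence, with $\eta$ fixed.

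*Part I: Passing to a homogeneous family of blocks.*

Multiply $D$ on the left by an invertible matrix so that $(s/m)DD^T=I$. Every vector $v$ in (2) then has $\|v\|^2\le s$.

The average of $\|D_i\|_F^2$ is $n/s\le5d$. Thus the set $V_0$ of indices with $\|D_i\|_F^2\le10d$ has at least $m/2$ elements. Each such block has fewer than $\eta d$ squared singular values above $10/\eta$. Restrict it to a subspace of dimension $\lceil(1-\eta)d\rceil$ on which $\|D_i\|^2\le10/\eta$.

From now on $d$ denotes this smaller dimension, so that $sd\le n\le5sd$. For every $c$ supported on at most $k$ restricted blocks, there is still a vector $v$ with
$$
v^TDc=\|c\|_{2,1},\qquad \|v\|^2\le s,\qquad \|D_j^Tv\|\le1\quad(j\in V_0). \tag{5}
$$

We select a subfamily by a density increment argument. For nonempty $V\subseteq V_0$, let $\Sigma_V=(s/|V|)\sum_{i\in V}D_iD_i^T$. Put
$$
\Omega=\{\eta4^{-j}:0\le j<\lceil3/\eta\rceil\},\qquad \zeta=(\log(m/k))^{-1/2}.
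$$
Choose $V$ to minimize
$$
\frac1n\sum_{\omega\in\Omega}\log\det(\Sigma_V+\omega I)+\zeta\log\frac m{|V|}. \tag{6}
$$
The first term is at least $-O(1)$ for every $V$. It is at most $O(1)$ for $V_0$, because $\Sigma_{V_0}\preceq2I$. Hence $\log(m/|V|)=O(1/\zeta)$, and
$$
p:=s/|V|\to0 .
$$

For every $\lambda\ge0$ we have $\sum_{\omega\in\Omega}\lambda\omega/(\lambda+\omega)^2\le3$, by comparison with two geometric series. So for some $\omega\in\Omega$, the matrices $H=\Sigma_V+\omega I$ and $\Pi=\Sigma_VH^{-1}$ satisfy
$$
0\preceq\Pi\preceq I,\qquad\operatorname{Tr}\Pi(I-\Pi)\le\eta n. \tag{7}
$$

Consider any partition of $V$ into at most $q$ nonempty parts $V_l$. Put $\pi_l=|V_l|/|V|$ and $Z_l=H^{-1/2}(\Sigma_{V_l}+\omega I)H^{-1/2}$, so that $\sum_l\pi_lZ_l=I$. Compare (6) at $V$ and at each $V_l$, and average with weights $\pi_l$. The terms from the other elements of $\Omega$ can be dropped by concavity of $\log\det$. This gives
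$$
\sum_l\pi_l\operatorname{Tr}(Z_l-I-\log Z_l)=-\sum_l\pi_l\log\det Z_l\le n\zeta\log q .
$$
Since $z-1-\log z\ge(1-z)_+^2/2$, the Cauchy–Schwarz inequality yields
$$
\sum_l\pi_l\|Z_l-I\|_*=2\sum_l\pi_l\operatorname{Tr}(I-Z_l)_+\le3n\sqrt{\zeta\log q}.
$$

Now replace each $D_i$ by $H^{-1/2}D_i$ and write $Y_i=D_iD_i^T$. Then $\|D_i\|=O(1)$ and $p\sum_{i\in V}Y_i=\Pi$. The last bound becomes
$$
\sum_l\Big\|\,p\sum_{i\in V_l}Y_i-\pi_l\Pi\Big\|_*\le3n\sqrt{\zeta\log q}. \tag{8}
$$
Write $\langle w\rangle$ for the average of a function $w$ on $V$. Integrating (8) with $q=2$ over level sets shows that
$$
\Big\|\,p\sum_{i\in V}w_iY_i-\langle w\rangle\Pi\Big\|_*=o(n)\qquad\text{whenever }0\le w_i\le O(1). \tag{9}
$$
Finally, the vector in (5) has $v^THv\le(1+\eta)s$. In the new coordinates, Cauchy–Schwarz therefore gives
$$
\|c\|_{2,1}^2\le(1+\eta)s\,\|Dc\|^2 \tag{10}
$$
for every $c$ supported on at most $k$ blocks of $V$.

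*Part II: Block energies hardly depend on the support.*

Let $S$ contain each element of $V$ independently with probability $p$. Then $\mathbb E|S|=s$ and $\mathbb E\big(|S|\mathbf 1_{|S|>k}\big)=o(s)$. For $a\in(0,1/\eta]^V$, define
$$
M_S=\operatorname{diag}(a_iI)_{i\in S}-D_S^TD_S,\qquad \Gamma_S=(M_S)_+ .
$$
For $i\in S$ put $\xi_i=\frac1d\operatorname{Tr}\Gamma_S[i,i]$, and let $\bar\xi_i=\mathbb E(\xi_i\mid i\in S)$. We claim that, uniformly in $a$,
$$
\mathbb E\sum_{i\in S}|\xi_i-\bar\xi_i|=o(s). \tag{11}
$$

The spectrum of $M_S$ lies in $(-\infty,1/\eta]$. On this half-line, $x_+$ is a uniform limit of linear combinations of the functions $(x-z)^{-1}$ with $z\notin\mathbb R$, since these span a dense subspace of $C_0(\mathbb R)$. It therefore suffices to prove (11) with $\Gamma_S$ replaced by $R_S=(M_S-zI)^{-1}$, for fixed $z$.

Fix a nonempty $S$. Let $F_i$ be the $i$th block row of $R_SD_S^T$, and put $b_{ij}=\|F_iD_j\|_F^2/d$ for $j\in V$. We have
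$$
\|R_SD_S^T\|^2=\|R_S(\operatorname{diag}(a_iI)-M_S)R_S^*\|=O(1),
$$
so $\sum_{i\in S}b_{ij}=O(1)$. For $j\notin S$, block inversion gives
$$
R_{S\cup j}[i,i]-R_S[i,i]=F_iD_j\,R_{S\cup j}[j,j]\,(F_iD_j)^T .
$$
Adding $j$ to $S$ thus changes $\xi_i$ by $O(b_{ij})$.

Let $q=\lceil1/\zeta\rceil$ and split $S$ into $q$ parts $S_l$ of size at most $|S|/q+1$. Assign $j\in V$ to a class $V_l$ such that $\max_ib_{ij}$ is attained in $S_l$. The positive semidefinite matrix $N_l=\sum_{i\in S_l}F_i^*F_i$ has norm $O(1)$ and rank at most $d|S_l|$. By (8),
$$
p\sum_{j\in V}\max_{i\in S}b_{ij}\le\frac1d\sum_l\operatorname{Tr}\Big(N_l\,p\sum_{j\in V_l}Y_j\Big)=O\Big(\frac{|S|}q+1+s\sqrt{\zeta\log q}\Big).
$$
The right side has expectation $o(s)$. Apply the Efron–Stein inequality to $\xi_i$, conditionally on $i\in S$, and sum over $i$. We obtain
$$
\mathbb E\sum_{i\in S}|\xi_i-\bar\xi_i|^2\le O(1)\,\mathbb E\Big(p\sum_{j\notin S}\sum_{i\in S}b_{ij}^2\Big)=o(s).
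$$
This implies (11) by Cauchy–Schwarz.

*Part III: From the mixed norm to a spectral bound.*

We now replace (10) by a weighted quadratic inequality, in the manner of Grothendieck–Pietsch factorization [17]. Part II lets us choose weights that do not depend on $S$.

Put $\theta=1+4\eta$. Choose $a$ to minimize the convex, continuously differentiable function
$$
\Phi(a)=\frac{\mathbb E\|\Gamma_S\|_F^2}{sd}
$$
over the compact convex set $\{a\in(0,1/\eta]^V:\langle1/a\rangle\le\theta\}$. We claim that
$$
\Phi(a)=o(1). \tag{12}
$$

We have $\partial\Phi/\partial a_i=2\bar\xi_i/|V|$. The optimality conditions give $\lambda\ge0$ such that $\bar\xi_i\le\lambda/a_i^2$, with equality when $a_i<1/\eta$. If $\lambda=0$, then $\Phi(a)=0$. Otherwise $\langle1/a\rangle=\theta$. Then some $a_i$ is below $1/\eta$, so $\lambda\le\eta^{-3}$, and
$$
\big\langle\sqrt{\bar\xi}\,\big\rangle\ge\sqrt\lambda\,(\theta-\eta),\qquad\langle a\bar\xi\rangle\le\lambda\theta. \tag{13}
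$$

Given $S$, let $c$ be a centered Gaussian vector supported on $S$, with covariance $\Gamma_S$. Since $\|\Gamma_S\|\le1/\eta$, the Gaussian Poincaré inequality gives $\mathbb E(\|c[i]\|\mid S)\ge\sqrt{d\xi_i}-\eta^{-1/2}$. Using (11), (13) and $d\to\infty$,
$$
\mathbb E\big(\|c\|_{2,1}\mathbf 1_{|S|\le k}\big)\ge s\sqrt d\,\big(\sqrt\lambda(\theta-\eta)-o(1)\big).
$$
On the other hand,
$$
\mathbb E\|Dc\|^2=\mathbb E\operatorname{Tr}\big(\Gamma_S(\operatorname{diag}(a_iI)-M_S)\big)=sd\big(\langle a\bar\xi\rangle-\Phi\big)\le sd(\lambda\theta-\Phi).
$$
Combining these bounds with (10) gives
$$
\lambda(\theta-\eta)^2\le(1+\eta)(\lambda\theta-\Phi)+o(1).
$$
Since $(\theta-\eta)^2\ge(1+\eta)\theta$, this proves (12).

*Part IV: Counting dimensions.*

Take $\tau=\sqrt\eta$, $J=\lceil1/\eta\rceil$ and $\Theta=(1+\tau)\theta$. By Markov's inequality, $V'=\{i:a_i\ge\eta\}$ has at least $(1-2\eta)|V|$ elements. Set $w_i=\beta/a_i$ on $V'$ and $w_i=0$ elsewhere, with $\beta$ chosen so that $\langle w\rangle=\Theta$. Then $\beta\ge1+\tau$ and $w_i=O(1)$.

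Let $C$ consist of the blocks $\sqrt{w_i}D_i$ with $i\in S\cap V'$. Group them according to a fixed partition of $V$ into $J$ parts of nearly equal size. In the notation of Lemma 1, the $X_g$ are independent and $\mathbb Et\ge(1-2\eta)sd$.

From $D_S^TD_S\succeq\operatorname{diag}(a_iI)-\Gamma_S$ we get $C^TC\succeq(1+\tau)I-\Gamma'$, where $\Gamma'\succeq0$ and $\|\Gamma'\|_F=O(\|\Gamma_S\|_F)$. Weyl's inequality gives $\Delta\le\|\Gamma'\|_F$, so $\mathbb E\Delta^2=o(n)$ by (12). Moreover,
$$
\mathbb E\|X\|_F^2=O\Big(\|\Pi\|_F^2+p\sum_{i\in V}\|Y_i\|_F^2\Big)=O(n).
$$
The error term in (4) therefore has expectation $o(n)$.

By (9), $\mathbb EX_g$ is within $o(n)$ of $\theta_g\Pi$ in nuclear norm, where $\theta_g\ge0$ and $\sum_g\theta_g=\Theta$. Put $G_g=\chi(X-X_g)$. This matrix is bounded and independent of $X_g$, so
$$
\mathbb E\operatorname{Tr}(G_gX_g)=\theta_g\,\mathbb E\operatorname{Tr}(G_g\Pi)+o(n).
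$$
Now use $-G_g\preceq X/\tau$, followed by eigenvalue interlacing and the bound on the variation of $\chi$:
$$
\begin{aligned}
\operatorname{Tr}(G_g\Pi)&\le\operatorname{Tr}G_g+\tau^{-1}\operatorname{Tr}X(I-\Pi)\\
&\le\operatorname{Tr}\chi(X)+3\tau^{-1}\operatorname{rank}X_g+\tau^{-1}\operatorname{Tr}X(I-\Pi).
\end{aligned}
$$
Here $\mathbb E\operatorname{rank}X_g\le\eta n+o(n)$. By (7) and (9), $\mathbb E\operatorname{Tr}X(I-\Pi)\le\Theta\eta n+o(n)$. Taking expectations in (4) yields
$$
n\ge4(1-2\eta)sd-(\Theta-1)\,\mathbb E\operatorname{Tr}\chi(X)-\Theta(3+\Theta)\sqrt\eta\,n-o(n).
$$
Finally, $\operatorname{Tr}\chi(X)\le n$. In terms of the original block length $d$, we have shown
$$
\liminf\frac n{kd}\ge\frac{4(1-2\eta)(1-\eta)^2}{\Theta\big(1+(3+\Theta)\sqrt\eta\big)}.
$$
The right side tends to $4$ as $\eta\to0$. This contradicts $n\le(4-\epsilon)kd$. ∎

## IV. Recovery of Typical Signals

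For a typical signal, averaging over the directions reduces the problem to a trace. No selection of blocks is needed, which is why the result holds for every $p$.

*Proof of the lower bound in Theorem 2.* Let $S$ be the active set. Let $u[i]$ be the direction of $c[i]$ on $S$, and zero elsewhere. Put $\Lambda=6/\epsilon$ and $\lambda=\Lambda/p$. Let $W=\operatorname{diag}(w_iI)$, with $w_i=\lambda$ on $S$ and $w_i=1$ elsewhere. Let the columns of $U$ be an orthonormal basis of the row space of $D$, and write $U_i$ for its block rows. Define
$$
F=\min_{x\in\operatorname{range}U}\ \sum_iw_i\|x[i]-u[i]\|^2 .
$$
If $c$ is recovered, then the choice $x=D^Tv$ from (2) gives $F+|S|\le m$.

Let $P$ be the orthogonal projection onto the range of $W^{1/2}U$, and put $\ell_i=\operatorname{Tr}P[i,i]/d$. Then
$$
F=\lambda\,u^T(I-P)u,\qquad \mathbb E(F\mid S)=\lambda\sum_{i\in S}(1-\ell_i),\qquad\sum_i\ell_i\le\frac nd .
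$$
Let $a$ and $b$ be the averages over $i$ of $\mathbb E(\ell_i\mid i\in S)$ and $\mathbb E(\ell_i\mid i\notin S)$, respectively.

We have $P[i,i]=w_iU_i(U^TWU)^{-1}U_i^T$. If this block equals $Q$ when $i$ is inactive, then activating $i$ changes it to $\lambda Q(I+(\lambda-1)Q)^{-1}$. Independence and Jensen's inequality give $a\le\lambda b/(1+(\lambda-1)b)$. Equivalently, $b\ge a/(a+\lambda(1-a))$. With $f=\mathbb EF/m=\Lambda(1-a)$, it follows that
$$
\frac nN\ge pa+(1-p)b\ge\Big(1-\frac f\Lambda\Big)\,p\,\Big(1+\frac{1-p}{p+f}\Big).
$$
If $f\le1-p+\epsilon/3$, the right side exceeds $(1-\epsilon)p(2-p)$, contrary to the assumption. Hence $\mathbb E(F+|S|)>(1+\epsilon/3)m$.

It remains to bound the variance. Since the directions are independent and uniform, $\operatorname{Var}(F\mid S)\le2\lambda^2|S|/d$. Changing the status of one block changes $P$ by a matrix of rank at most $2d$ and norm at most $1$. It therefore changes $\mathbb E(F\mid S)$ by at most $3\lambda$. The Efron–Stein inequality now gives
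$$
\operatorname{Var}F\le11\lambda^2pm=11\Lambda^2m^2/k .
$$
Since $\operatorname{Var}|S|\le k$, Chebyshev's inequality completes the proof. ∎

## V. The Optimal Block RIP Constant

The lower bound in Theorem 3 follows from an inequality valid in finite dimensions. Let $T_r$ be the Chebyshev polynomial of degree $r$, and let $(x)_j=x(x-1)\cdots(x-j+1)$.

**Proposition 1.** *Suppose $\delta_k\le\delta$ with $0<\delta<1$. For all integers $r\ge1$ and $\ell$ with $r+1\le k\le\ell\le m-r+1$,*
$$
\frac1{T_r(1/\delta)^2}\ \ge\ \frac{\ell-n/d}{k}\cdot\frac{(k)_{r+1}\,(m-\ell)_{r-1}}{(\ell)_{r+1}\,(m-k)_{r-1}}. \tag{14}
$$

The idea is that a small RIP constant provides an approximate inverse that depends on the support through a low-degree polynomial. We extrapolate this polynomial to supports of size $\ell>n/d$, where no inverse exists.

For this we need a classical property of the Johnson scheme [18]. A function of a set $S$ has *degree at most $t$* if it is a linear combination of the functions $z_T=\mathbf 1_{T\subseteq S}$ with $|T|\le t$. All expectations in this section are uniform.

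**Lemma 2.** *Let $t\le a\le b\le M-t$. For a function $f$ on the $b$-subsets of an $M$-set, and an $a$-set $S$, let $\mathcal Uf(S)$ be the average of $f$ over the $b$-sets containing $S$. Then $\mathcal U$ maps the functions of degree at most $t$ onto the functions of degree at most $t$. For such $f$,*
$$
\mathbb E(\mathcal Uf)^2\ge\frac{(a)_t\,(M-b)_t}{(b)_t\,(M-a)_t}\,\mathbb Ef^2 .
$$

*Proof.* By composition, it suffices to treat $a=b-1$. For $|T|=j$,
$$
\mathcal Uz_T=\Big(1-\frac j{M-b+1}\Big)z_T+\text{terms of lower degree},\qquad \mathcal U^*z_T=\Big(1-\frac jb\Big)z_T .
$$
Surjectivity follows by induction on the degree. On functions of degree at most $t$, the eigenvalues of the self-adjoint operator $\mathcal U^*\mathcal U$ lie among the products of the two displayed factors, with $j\le t$. The smallest product occurs at $j=t$. ∎

*Proof of Proposition 1.* Write $h(x)=T_r((1-x)/\delta)/T_r(1/\delta)=1+\sum_{j=1}^rh_jx^j$. Let $A=D^TD$, and let $Z_S$ be the coordinate projection onto the blocks in $S$. For $|S|=k$, set
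$$
E(S)=I+AB(S),\qquad B(S)=\sum_{j=1}^rh_j(Z_SA)^{j-1}.
$$
The principal submatrix $E(S)_S$ equals $h(D_S^TD_S)$. Hence
$$
\|E(S)_S\|_F^2\le kd/T_r(1/\delta)^2 .
$$

The entries of $B$ have degree at most $r-1$. By Lemma 2, $B=\mathcal UB'$ for a matrix function $B'$ on $\ell$-sets of degree at most $r-1$. Put $E'=I+AB'$, so that $E=\mathcal UE'$. The matrix $E'(S')_{S'}$ differs from the identity by a matrix of rank at most $n$. Hence
$$
\|E'(S')_{S'}\|_F^2\ge\ell d-n .
$$

Fix an entry $f$ of $E$ and the corresponding entry $f'$ of $E'$. Let $T$ be the set of block indices of its row and column, so that $e=|T|\in\{1,2\}$. Apply Lemma 2 to the sets containing $T$, with $(M,a,b)=(m-e,k-e,\ell-e)$. Multiplying by the probability that $T\subseteq S$ gives
$$
\mathbb E\big(\mathbf 1_{T\subseteq S}f(S)^2\big)\ge\frac{(k)_{r-1+e}\,(m-\ell)_{r-1}}{(\ell)_{r-1+e}\,(m-k)_{r-1}}\ \mathbb E\big(\mathbf 1_{T\subseteq S'}f'(S')^2\big).
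$$
The factor is smallest for $e=2$. Summing over all entries proves (14). ∎

*Proof of (3).* Suppose $\delta_k\le\delta<1$ along a subsequence, and write $\delta=2\vartheta/(1+\vartheta^2)$ with $0<\vartheta<1$. Then $T_r(1/\delta)\ge\vartheta^{-r}/2$. Take $\ell=\lceil(1+\eta)n/d\rceil$ with $\eta>0$ small. For each fixed $r$, the limit of (14) gives
$$
4\vartheta^{2r}\ge\frac\eta\rho\Big(\frac\rho{1+\eta}\Big)^{r+1}\Big(\frac{1-(1+\eta)\gamma}{1-\rho\gamma}\Big)^{r-1}.
$$
Take $r$th roots, let $r\to\infty$, and then let $\eta\to0$. We obtain $\vartheta\ge\sigma$, as required. ∎

## VI. Random Matrices

The matching upper bounds follow from known arguments [4], [5], which we include for completeness.

For a closed subset $\mathcal T$ of the unit sphere in $\mathbb R^N$, let $w(\mathcal T)=\mathbb E\sup_{x\in\mathcal T}g^Tx$, with $g$ standard Gaussian. Gordon's theorem [19], in the form given in [5], states the following. If $w(\mathcal T)<\sqrt n-1$, then a uniformly random subspace of codimension $n$ meets $\mathcal T$ with probability at most $\exp(-(\sqrt n-1-w(\mathcal T))^2/2)$.

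We also use a consequence of Gaussian concentration:
$$
\mathbb E\Big(\|g[i]\|-\sqrt d-\sqrt{2\log(1/p)}\Big)_+^2\le2p\qquad(0<p<1). \tag{15}
$$

*Theorem 1, part 2.* If some block $k$-sparse vector is not the unique minimizer, then the null space of $D$ contains a unit vector $x$ with $\|x\|_{2,1}\le2\sqrt k$. For every such $x$ and every $t\ge0$,
$$
g^Tx\le2t\sqrt k+\Big(\sum_i(\|g[i]\|-t)_+^2\Big)^{1/2}.
$$
By (15) with $p=k/m$, the set of these vectors has width at most $2\sqrt k\big(\sqrt d+\sqrt{2\log(m/k)}\big)+\sqrt{2k}$. This is $(2+o(1))\sqrt{kd}$ as $L\to\infty$, and Gordon's theorem applies. ∎

*Theorem 2, part 2.* With probability tending to one, $|S|=(1+o(1))k$. For every $t\ge0$, the squared width of the set of unit descent directions at $c$ is at most the mean squared distance from $g$ to $t\,\partial\|c\|_{2,1}$ [5]. That quantity equals
$$
|S|(d+t^2)+(m-|S|)\,\mathbb E(\|g[1]\|-t)_+^2 .
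$$
Take $t=(1-p)\sqrt d+\sqrt{2\log(1/p)}$. By (15), the last expectation is at most $(p\sqrt d+\sqrt{2p})^2$. The total is at most $(2-p+o(1))kd$, and Gordon's theorem applies. ∎

*Attainment in Theorem 3.* If $\gamma=0$, let $D$ have independent $\mathcal N(0,1/n)$ entries. For fixed $S$ of size $k$, the singular values of $D_S$ lie within $\sqrt{kd/n}+t$ of $1$, except with probability $2e^{-nt^2/2}$ [20]. A union bound over at most $(em/k)^k$ supports places all of them in $[1-\sigma-o(1),\,1+\sigma+o(1)]$.

If $\gamma>0$, let $D$ have orthonormal rows spanning a uniformly random subspace. Define acute angles by $\sin^2\alpha=\rho\gamma$ and $\sin^2\phi=\gamma$, so that $\alpha+\phi\le\pi/2$. For $0\le\psi\le\pi/2-\alpha$, the unit vectors within angle $\psi$ of the coordinate subspace of $S$ have width $(\sin(\alpha+\psi)+o(1))\sqrt N$.

By Gordon's theorem, the null space avoids this set if $\psi<\phi-\alpha$, and the row space avoids it if $\psi<\pi/2-\phi-\alpha$. The failure probabilities are exponentially small in $N=md$. Since $d\to\infty$, we may take a union bound over all supports. The singular values of every $D_S$ then lie in
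$$
[\sin(\phi-\alpha)-o(1),\ \sin(\phi+\alpha)+o(1)].
$$
Here $\tan\alpha/\tan\phi=\sigma$. In both cases the ratio of the endpoints tends to $(1+\sigma)/(1-\sigma)$, and rescaling $D$ gives $\delta_k\le2\sigma/(1+\sigma^2)+o(1)$. ∎

## VII. Conclusion

We determined what the best sampling operator can achieve for mixed-norm recovery over a structured union of high-dimensional subspaces. For $1\ll k\ll m$, recovering every signal takes $4kd$ samples to leading order, twice the number needed for invertibility. Recovering a typical signal takes $(2-k/m)kd$. Random sampling attains both counts, so any further saving must come from a different recovery method. Random sampling also attains the optimal block RIP constant.

Some questions remain. The proof of Theorem 1 passes to a small fraction of the blocks, so it does not give the optimal uniform threshold at a fixed ratio $k/m$. Nor does it give a useful value of $L$. The bound (3) holds at all sampling ratios, but we have shown it to be tight only when $n+kd\le(1+o(1))N$.

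## References

[1] Y. M. Lu and M. N. Do, "A theory for sampling signals from a union of subspaces," *IEEE Trans. Signal Process.*, vol. 56, 2008.

[2] Y. C. Eldar and M. Mishali, "Robust recovery of signals from a structured union of subspaces," *IEEE Trans. Inf. Theory*, vol. 55, 2009; arXiv:0807.4581.

[3] M. Stojnic, F. Parvaresh, and B. Hassibi, "On the reconstruction of block-sparse signals with an optimal number of measurements," *IEEE Trans. Signal Process.*, vol. 57, 2009.

[4] M. Stojnic, "Block-length dependent thresholds in block-sparse compressed sensing," arXiv:0907.3679; "Optimality of $\ell_2/\ell_1$-optimization block-length dependent thresholds," arXiv:1304.0001.

[5] V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky, "The convex geometry of linear inverse problems," *Found. Comput. Math.*, vol. 12, 2012.

[6] D. L. Donoho, I. Johnstone, and A. Montanari, "Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

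[7] S. Dirksen and T. Ullrich, "Gelfand numbers related to structured sparsity and Besov space embeddings with small mixed smoothness," *J. Complexity*, vol. 48, 2018.

[8] D. L. Donoho and J. Tanner, "Sparse nonnegative solution of underdetermined linear equations by linear programming," *Proc. Natl. Acad. Sci. USA*, vol. 102, 2005.

[9] A. Nilli, "On the second eigenvalue of a graph," *Discrete Math.*, vol. 91, 1991.

[10] S. Sarvotham and R. G. Baraniuk, "Deterministic bounds for restricted isometry of compressed sensing matrices," arXiv:1103.3316.

[11] M. Haikin, R. Zamir, and M. Gavish, "Frame moments and Welch bound with erasures," arXiv:1801.04548.

[12] R. Calderbank, A. Thompson, and Y. Xie, "On block coherence of frames," arXiv:1307.7544.

[13] "Exactly computing block restricted isometry constants with Young tableaux," arXiv:2612.19502.

[14] Y. Li and W. Chen, "The high order block RIP condition for signal recovery," *J. Comput. Math.*, vol. 37, 2019.

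[15] Z. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer, 2010.

[16] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[17] G. Pisier, "Grothendieck's theorem, past and present," *Bull. Amer. Math. Soc.*, vol. 49, 2012.

[18] P. Delsarte, "An algebraic approach to the association schemes of coding theory," *Philips Res. Rep. Suppl.*, no. 10, 1973.

[19] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," in *Lecture Notes in Math.*, vol. 1317. Springer, 1988.

[20] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. I. North-Holland, 2001.
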